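\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}

\title[Budget-Independent Nonconvexity for Poisoning Attacks]
{A Reformulation with Budget-Independent Nonconvexity for
Poisoning Attacks on Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an attacker who adds $q$ points with given labels to the
training set of an $\ell_2$-regularized logistic regression with $d$
coefficients in order to maximize the clean loss. Costa, Pinheiro, and
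Schmidt recently found an exact reformulation whose only nonconvexities
are $q(d+1)$ bounded bilinear terms. We remove the dependence of this
number on the budget. For every~$q$, we give an exact mixed-integer
reformulation with at most $2(d+1)$ bilinear terms and an exact continuous
one with at most $9d-1$. The former needs spatial branching on at most
$d+1$ variables. This is optimal up to one variable: if $q\geq2$ and the
clean features have full rank, every exact model needs at least~$d$. As a
consequence, $\varepsilon$-optimal attacks can be computed in fixed
dimension in time polynomial in the input size, $1/\lambda$, and
$\log(1/\varepsilon)$, where $\lambda$ is the regularization parameter.
We also show that the simpler device of using one location per label is
not exact.
\end{abstract}

\keywords{Data poisoning, Logistic regression, Bilevel optimization,
Mixed-integer nonlinear optimization, Spatial branching}
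\subjclass[2020]{Primary 90C26; Secondary 90C11, 91A65, 62J12}

\maketitle

\section{Introduction}

A classifier that is trained on data from outside sources can be steered
by anyone who is able to contribute observations. To know how much harm a
given number of such observations can do, one has to solve a bilevel
problem in which an attacker picks the observations and a defender then
trains the model. Local solutions show what an attacker can achieve, but
only global ones show what an attacker cannot achieve. We study the global
problem for logistic regression with $d$ coefficients and $q$ injected
points.

Gradient-based attacks go back to \citet{biggio} for support vector
machines and to \citet{mei} for a class of learners that includes logistic
regression. \citet{steinhardt} bound the damage of an attack by a minimax
surrogate. These methods do not solve the bilevel problem to global
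optimality.

\citet{koh} prove that every classifier attainable by poisoning logistic
regression over a convex domain is also attainable from one location per
label. The locations may carry fractional weights, and part of the budget
may remain unused. \citet{lu} characterize the attainable classifiers when
the attacker supplies a distribution. In our problem, the number of points
of each label is a prescribed integer.

\citet{sosnin} encode a fixed run of gradient descent, together with the
attack on it, as a mixed-integer quadratic problem with separate variables
for each manipulated sample. \citet{sato} derive the structure of optimal
attacks on the one-dimensional regressions used in learned indexes.
Neither paper treats the minimizer of a logistic loss.

The work closest to ours is that of \citet{cps}. Their main result
(Proposition~5) states that the problem is equivalent to one with a
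concave objective, affine stationarity conditions, convex constraints, and
$q$ bilinear equations. These equations contain $q(d+1)$ products of
bounded variables, and the model becomes convex once $d+q$ variables are
fixed. None of their runs closes the optimality gap. They also point out
that the theorem of \citet{koh} does not justify a reduction of their
model to two locations.

In this paper, we show that the number of products need not grow with the
budget. Our main result, Theorem~\ref{thm:main}, is an exact mixed-integer
reformulation with at most $2(d+1)$ bilinear terms, which is the number
that \citet{cps} need for two poisoning points. It becomes convex once its
discrete variables and at most $d+1$ continuous variables are fixed.
Theorem~\ref{thm:cont} removes the discrete variables. The result is a
model of the same type as that of \citet{cps} with at most $9d-1$ bilinear
terms. For their largest instance ($d=58$, $q=276$), the count drops from
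$16\,284$ to $118$ and $521$, respectively. Theorem~\ref{thm:lower} shows
that $d$ branching variables, and hence $d$ bilinear terms, are necessary.
We further obtain a polynomial-time algorithm in fixed dimension, and we
prove that the reduction to two locations can change the optimal value.
We adopt the Fenchel-gap constraint, the concave form of the objective,
and the scaled feature vectors from \citet{cps}. The new ingredient is a
normal form for attacks that preserves both the class counts and the
trained classifier.

Section~\ref{sec:model} states the problem and the notion of exactness.
The normal form, the reformulations, and the algorithm are the subject of
Section~\ref{sec:reform}. Section~\ref{sec:lower} contains the lower
bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Model}\label{sec:model}

Let $d\geq2$ and $X:=\{1\}\times[0,1]^{d-1}$, where the first coordinate
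represents the intercept. We write $e_j$ for the unit vectors and set
\[
  \phi(\theta):=\log(1+e^\theta),\qquad
  \sigma(\theta):=\phi'(\theta)=\frac1{1+e^{-\theta}}.
\]
A label $y\in\{0,1\}$ has the sign $s=1-2y$, and the \emph{margin} of an
observation $(x,y)$ under $\beta\in\R^d$ is $s\beta^\top x$. Clean
observations $x_i^{tr}\in X$ with signs $s_i^{tr}$, $i=1,\dots,n$, define
the clean loss
\[
  \cL(\beta):=\sum_{i=1}^n\phi(\theta_i^{tr}),\qquad
  \theta_i^{tr}:=s_i^{tr}\beta^\top x_i^{tr}.
\]

\subsection{Poisoning Attack}

An \emph{attack} consists of $q\geq1$ points $x_k\in X$ with given signs
$s_k$. Exactly $q_0$ of them have label~$0$ and $q_1$ have label~$1$. Let
$\ell\in\{1,2\}$ be the number of labels that occur in the attack. For
$\lambda>0$, the attacker solves
\begin{equation}\label{P}\tag{P}
  \max_{x_1,\dots,x_q\in X}\ \cL(\hat\beta)
  \quad\text{s.t.}\quad
  \hat\beta=\argmin_{\beta\in\R^d}\Bigl\{\cL(\beta)
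  +\sum_{k=1}^q\phi(s_k\beta^\top x_k)+\lambda\|\beta\|_2^2\Bigr\}.
\end{equation}
The defender's objective is $2\lambda$-strongly convex. Its minimizer is
therefore the unique solution of
\begin{equation}\label{eq:stat}
  \nabla\cL(\beta)+\sum_{k=1}^q s_k\,\sigma(s_k\beta^\top x_k)\,x_k
  +2\lambda\beta=0.
\end{equation}
If \eqref{eq:stat} holds, we say that the attack \emph{induces} $\beta$
and that $\beta$ is \emph{attainable}. By the implicit function theorem,
$\hat\beta$ depends smoothly on the attack, so the optimal value $z^*$ of
\eqref{P} is attained. Comparison with $\beta=0$ shows that attainable
vectors satisfy $\|\beta\|_2\leq R:=\sqrt{(n+q)/\lambda}$. The sharper
bounds of \citet{cps} can be used instead.

\subsection{Exact Models and Branching Dimension}

By a \emph{model} we mean a maximization problem in finitely many
continuous and integer variables, including $\beta$, whose constraints are
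finitely many equations and inequalities built from polynomials, $\exp$,
and $\log$. A model is \emph{exact} if the $\beta$-components of its
feasible points are precisely the attainable vectors and its objective
equals $\cL(\beta)$ at every feasible point. The proof of Proposition~5 in
\citet{cps} establishes this property for their reformulation.

The \emph{branching dimension} of a model is the least number $m$ for
which there are $m$ affine functions of the variables with the following
property. Whenever their values and those of the integer variables are
fixed, the remaining feasible set is convex and the objective is concave
on it. If $m$ bilinear terms are the only nonconvexities besides
integrality, then the branching dimension is at most $m$, since we can fix
one factor of each term.

\section{Budget-Independent Reformulation}\label{sec:reform}

Many attacks induce the same classifier, and a model has to represent only
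one of them. In Section~\ref{sec:minimal}, we select this representative
by an extremal property. Section~\ref{sec:normal} shows that it consists
of $O(d)$ distinct points, which together have at most $d+1$ entries other
than $0$ and~$1$. Only these entries cause bilinear terms, which leads to
the model in Section~\ref{sec:final}. Sections~\ref{sec:cont}
and~\ref{sec:alg} present its continuous version and the algorithm.

\subsection{Minimal Grouped Attacks}\label{sec:minimal}

For $\alpha\in(0,1)$, let $\psi(\alpha):=\alpha\,\sigma^{-1}(\alpha)
=\alpha\log\frac{\alpha}{1-\alpha}$. Then
\begin{equation}\label{eq:psi}
  \psi(\sigma(\theta))=\theta\,\sigma(\theta),\qquad
  \psi'(\sigma(\theta))=\theta+1+e^\theta.
\end{equation}
In particular, $\psi$ is strictly convex.

Fix an attainable vector $\beta$. A \emph{grouped attack} is an attack
written as a list of groups $k=1,\dots,m$, where group $k$ consists of an
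integer number $N_k\geq1$ of copies of a point $x_k$ with sign $s_k$. We
put
\[
  \theta_k:=s_k\beta^\top x_k,\qquad
  \alpha_k:=\sigma(\theta_k),\qquad
  h_k:=N_k\alpha_kx_k .
\]
By \eqref{eq:stat}, whether it induces $\beta$ depends only on
$\sum_ks_kh_k$. Let $\Lambda$ be the sum, over the $\ell$ labels, of the
largest margin of a group with that label. A grouped attack inducing
$\beta$ is \emph{minimal} if it has as few groups as possible and, subject
to this, the least value of $\Lambda$. Minimal attacks exist because $X$
is compact and there are finitely many choices of multiplicities.

Two groups with the same label and margin can be merged into one group at
their $N_k$-weighted mean without changing $\sum_ks_kh_k$. In a minimal
attack, the groups of one label thus have distinct margins. We call the
one with the largest margin the \emph{leader} of that label.

We now perturb $h=(h_1,\dots,h_m)$ while keeping signs and multiplicities.
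Let
\[
  \cP:=\Bigl\{g\in(\R^d)^m:\ 0\leq g_{k,j}\leq g_{k,1}
  \text{ for all }k,j,\ \ \sum_ks_kg_k=\sum_ks_kh_k\Bigr\}.
\]
For $0<g_{k,1}<N_k$, define the concave function
\begin{equation}\label{eq:E}
  E_k(g):=s_k\beta^\top g_k-N_k\psi\Bigl(\frac{g_{k,1}}{N_k}\Bigr)
  =g_{k,1}\Bigl[s_k\beta^\top\frac{g_k}{g_{k,1}}
  -\sigma^{-1}\Bigl(\frac{g_{k,1}}{N_k}\Bigr)\Bigr].
\end{equation}
We have $E_k(h)=0$. Conversely, if $g\in\cP$ and $E_k(g)=0$ for all $k$,
then the points $g_k/g_{k,1}\in X$ have margins $\sigma^{-1}(g_{k,1}/N_k)$
and form a grouped attack that induces~$\beta$. The next lemma rests on
the observation that a negative value of $E_k$ can be repaired by lowering
the margin of the leader.

\begin{lem}\label{lem:repair}
Consider a minimal attack, and let $g\in\cP$ be sufficiently close to~$h$.
Suppose that $E_k(g)\leq0$ for all $k$ and that $E_l(g)=0$ and
$g_{l,1}=h_{l,1}$ for each leader~$l$. Then $E_k(g)=0$ for all $k$.
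\end{lem}

\begin{proof}
Suppose that $E_k(g)<0$. Let $l$ be the leader of the label of $k$, let
$b:=s_k\beta$, and define
\[
  \chi(t):=N_l\psi\Bigl(\frac{g_{l,1}-t}{N_l}\Bigr)
  +N_k\psi\Bigl(\frac{g_{k,1}+t}{N_k}\Bigr)-b^\top(g_l+g_k).
\]
Then $\chi(0)=-E_k(g)>0$. As $(g,t)\to(h,0)$, the derivative $\chi'(t)$
tends to $\psi'(\alpha_k)-\psi'(\alpha_l)<0$. Hence, $\chi$ has a zero
$t>0$ with $t=O(|E_k(g)|)$. Put
\[
  \theta_l':=\sigma^{-1}\Bigl(\frac{g_{l,1}-t}{N_l}\Bigr),\qquad
  \theta_k':=\sigma^{-1}\Bigl(\frac{g_{k,1}+t}{N_k}\Bigr).
\]
We have
\[
  b^\top g_k/g_{k,1}<\theta_k'<\theta_l'<b^\top g_l/g_{l,1}.
\]
The outer inequalities follow from \eqref{eq:E} and $t>0$, and the middle
one from $\theta_k<\theta_l$ by continuity. The segment between
$g_k/g_{k,1}$ and $g_l/g_{l,1}$ therefore contains points
$x_k',x_l'\in X$ with margins $\theta_k'$ and $\theta_l'$. Set
$g_k':=(g_{k,1}+t)x_k'$ and $g_l':=(g_{l,1}-t)x_l'$.

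The map $v\mapsto(v_1,b^\top v)$ is injective on the span of $g_k$ and
$g_l$. Since $\chi(t)=0$, it takes the same value at $g_k'+g_l'$ and at
$g_k+g_l$, so these sums agree. Replacing $(g_k,g_l)$ by $(g_k',g_l')$
thus gives a point of $\cP$ with $E_k=E_l=0$ and a smaller value
of~$g_{l,1}$.

The new point tends to $h$ as $g\to h$, and the step used only $E_l=0$ and
$E_k<0$. We can therefore repeat it for each of the finitely many groups
with $E_k<0$. The outcome is an attack with $m$ groups that induces
$\beta$, has the same leaders, and has a smaller value of $\Lambda$. This
contradicts minimality.
\end{proof}

\subsection{A Normal Form for Attacks}\label{sec:normal}

A \emph{staircase} is a vector of the form $(1,\dots,1,\xi,0,\dots,0)$ or
$(0,\dots,0,\xi,1,\dots,1)$ with $\xi\in[0,1]$, where the constant parts
may be empty. An entry is \emph{fractional} if it lies in $(0,1)$. We set
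\[
  f:=d+\ell-1\leq d+1.
\]

\begin{prop}\label{prop:normal}
Every attainable $\beta$ is induced by a minimal attack with the following
properties.
\begin{enumerate}
\item[(i)] If the non-leaders of one label are listed by decreasing
  margin, then their $j$th coordinates form a staircase for each $j\geq2$.
\item[(ii)] Each label has at most $2d-2$ non-leaders.
\item[(iii)] At most $f$ of the entries $x_{k,j}$, $k=1,\dots,m$,
  $j=2,\dots,d$, are fractional.
\end{enumerate}
\end{prop}

\begin{proof}
Start from any minimal attack.

(i) Let $k$ and $r$ be non-leaders of sign $s$ with $\theta_k>\theta_r$,
and let $j\geq2$ satisfy $s\beta_j>0$. We claim that $x_{k,j}=1$ or
$x_{r,j}=0$. Suppose not. By \eqref{eq:psi}, there is a $c>0$ with
\[
  \psi'(\alpha_r)<\theta_r+cs\beta_j<\psi'(\alpha_k).
\]
Let $g$ arise from $h$ by adding $\varepsilon(x_r+ce_j)$ to $h_k$ and
subtracting it from $h_r$. Since $x_{k,j}<1$ and $x_{r,j}>0$, we have
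$g\in\cP$ for small $\varepsilon>0$. The derivatives of $E_k$ and $E_r$ at
$\varepsilon=0$ are
\[
  \theta_r+cs\beta_j-\psi'(\alpha_k)<0
  \quad\text{and}\quad
  \psi'(\alpha_r)-\theta_r-cs\beta_j<0,
\]
which contradicts Lemma~\ref{lem:repair}. If $s\beta_j<0$, the same
argument with $c<0$ gives $x_{k,j}=0$ or $x_{r,j}=1$. In both cases,
coordinate $j$ forms a staircase.

If $\beta_j=0$, then coordinate $j$ affects no margin, and only
$S:=\sum_ks_kN_k\alpha_kx_{k,j}$ has to be preserved. Set all $x_{k,j}$ to
zero. Then go through the groups whose sign is that of $S$ by decreasing
margin, and raise their entries up to $1$ until $S$ is restored. The
attack stays minimal, and (i) holds.

(ii) Fix a sign $s$. For each $j\geq2$ with $\beta_j\neq0$, give a point
$x$ the score $0$, $1$, or $2$ according to whether $x_j$ minimizes
$s\beta_jx_j$ over $[0,1]$, is fractional, or maximizes it. By the claim
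above, each score is nonincreasing along the list of non-leaders, and it
drops whenever the entry changes. The margins are distinct, so the total
score decreases strictly. A non-leader does not maximize the margin over
$X$, so its total score lies in $\{0,\dots,2d-3\}$. This proves (ii) for
every minimal attack.

(iii) Among the minimal attacks satisfying (i), choose one with the least
number $F$ of fractional entries. The linear space
\[
  V:=\bigl\{g\in(\R^d)^m:\ g_{k,j}=x_{k,j}\,g_{k,1}
  \text{ whenever }x_{k,j}\in\{0,1\}\bigr\}
\]
contains $h$ and has dimension $m+F$. Its points near $h$ satisfy the
inequalities that define $\cP$. On a neighborhood of $h$ in $V$, consider
\[
  \Phi(g):=\Bigl(\sum_ks_kg_k,\ \bigl(E_k(g)\bigr)_{k=1}^m,\
  (g_{l,1})_{l\text{ leader}}\Bigr)\in\R^{d+m+\ell}.
\]

We show that the derivative $\Phi'(h)$ is injective. Let $\delta\neq0$ lie
in its kernel. Then $h+\varepsilon\delta\in\cP$ for small $\varepsilon>0$.
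Since $\psi$ is strictly convex, we have $E_k(h+\varepsilon\delta)\leq0$,
with equality if and only if $\delta_{k,1}=0$. The latter holds for the
leaders, so Lemma~\ref{lem:repair} yields $\delta_{k,1}=0$ for all $k$.
Consequently, $\beta^\top\delta_k=0$ for all $k$, and $\delta$ is
supported on fractional entries. Moving along $\delta$ thus preserves all
margins, minimality, and~(i). As in the usual proofs of the theorems of
Carath\'eodory and Shapley--Folkman, we move until a fractional entry
reaches $0$ or~$1$. This contradicts the choice of $F$.

Injectivity gives $F\leq d+\ell$. If equality held, then $\Phi$ would be a
local diffeomorphism at $h$. We could then decrease its last $\ell$
components and keep the others fixed, which would decrease $\Lambda$.
Hence, $F\leq d+\ell-1$.
\end{proof}

\subsection{Equivalent Reformulated Problem}\label{sec:final}

For each label that occurs, we provide $2d-1$ rows $k$ with the
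corresponding sign $s_k$. They are divided into two \emph{blocks}: one row
for the leader and $2d-2$ rows for the non-leaders. We write $B(k)$ for
the block of row $k$ and $s_B$ for the sign of block $B$. Below, $j$ runs
over $2,\dots,d$ and $t$ over $1,\dots,f$.

The integer $N_k\geq0$ is the multiplicity of row $k$. Binary variables
$u_{k,j}$ and $v_{k,j}$ mark the entries that are equal to one and
fractional, respectively, and $u_k:=(1,u_{k,2},\dots,u_{k,d})^\top$. The
fractional values are $\xi_1,\dots,\xi_f\in[0,1]$, and the binary variable
$z_{t,B,j}$ assigns $\xi_t$ to coordinate $j$ of block $B$. We require
\begin{equation}\label{eq:disc}
\begin{gathered}
  \sum_{k:\,s_k=1}N_k=q_0,\qquad \sum_{k:\,s_k=-1}N_k=q_1,\qquad
  u_{k,j}+v_{k,j}\leq1,\\
  \sum_{k\in B}v_{k,j}\leq1,\qquad
  \sum_tz_{t,B,j}\leq1,\qquad \sum_{B,j}z_{t,B,j}\leq1.
\end{gathered}
\end{equation}
These variables encode the attack with $N_k$ copies of the point
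$x_k\in X$ given by
\begin{equation}\label{eq:decode}
  x_{k,j}:=u_{k,j}+v_{k,j}\sum_tz_{t,B(k),j}\,\xi_t .
\end{equation}

Following \citet[Proposition~2]{cps}, we use the conjugate
$\phi^*(\alpha)=\alpha\log\alpha+(1-\alpha)\log(1-\alpha)$ on $[0,1]$. It
is convex and satisfies
\begin{equation}\label{eq:fenchel}
  \phi(\theta)+\phi^*(\alpha)\geq\alpha\theta,
  \quad\text{with equality if and only if }\alpha=\sigma(\theta).
\end{equation}
The reformulated problem is
\begin{subequations}\label{Q}
\begin{align}
  \max\quad
  &-\sum_{i=1}^n\phi^*(\alpha_i^{tr})-\sum_kN_kr_k-2\lambda\|\beta\|_2^2
  \label{Q:obj}\\
  \text{s.t.}\quad
  &w_t=\xi_t\,b_t,\qquad \eta_t=\xi_t\,a_t,\label{Q:bil}\\
  &b_t=\sum_{B,j}z_{t,B,j}\,\beta_j,\qquad
   a_t=\sum_{B,j}z_{t,B,j}\sum_{k\in B}v_{k,j}A_k,\qquad
   A_k=N_k\alpha_k,\label{Q:sel}\\
  &\theta_k=s_k\Bigl(\beta^\top u_k
   +\sum_jv_{k,j}\sum_tz_{t,B(k),j}\,w_t\Bigr),\label{Q:margin}\\
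  &\sum_{i=1}^ns_i^{tr}\alpha_i^{tr}x_i^{tr}+\sum_ks_kA_ku_k
   +\sum_{t,B,j}s_B\,z_{t,B,j}\,\eta_t\,e_j+2\lambda\beta=0,
   \label{Q:stat}\\
  &\phi(\theta_k)+\phi^*(\alpha_k)\leq r_k,\label{Q:epi}\\
  &\sum_{i=1}^n\bigl[\phi(\theta_i^{tr})+\phi^*(\alpha_i^{tr})\bigr]
   +\sum_kN_kr_k+2\lambda\|\beta\|_2^2\leq0,\label{Q:gap}\\
  &\xi_t,\alpha_k,\alpha_i^{tr}\in[0,1],\qquad
   \beta\in[-R,R]^d,\qquad |r_k|\leq R\sqrt d,\label{Q:bounds}\\
  &N_k\in\{0,\dots,q\}\text{ and binary }u,v,z
   \text{ satisfy \eqref{eq:disc}}.\label{Q:disc}
\end{align}
\end{subequations}

Apart from the convex term $\|\beta\|_2^2$, every product of variables
outside \eqref{Q:bil} has a discrete factor. We remove these products in
the standard way \citep{glover,mccormick}. Write each $N_k$ in binary. For
$y\in\{0,1\}$ and $c\in[\underline c,\overline c]$, the equation $p=yc$ is
equivalent to
\[
  \underline c\,y\leq p\leq\overline c\,y,\qquad
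  \underline c\,(1-y)\leq c-p\leq\overline c\,(1-y).
\]
The required bounds are explicit. The quantities $A_k$, $a_t$, $\eta_t$,
and $\sum_{k\in B}v_{k,j}A_k$ lie in $[0,q]$, while $b_t$, $w_t$, and
$\sum_tz_{t,B,j}w_t$ lie in $[-R,R]$. From now on, \eqref{Q} denotes the
model after this linearization.

\begin{thm}\label{thm:main}
Problem~\eqref{Q} is exact, and at each feasible point the attack
\eqref{eq:decode} has the prescribed class counts and induces $\beta$. The
objective is concave and the stationarity condition is affine. Besides the
integrality of $O(d^2+d\log q)$ binary variables, the only nonconvexities
are the $2f\leq2(d+1)$ bounded bilinear terms in~\eqref{Q:bil}. The
branching dimension is at most $f\leq d+1$, and there are
$O(n+d^2+d\log q)$ variables and constraints.
\end{thm}

\begin{proof}
Suppose that \eqref{Q:bil}, \eqref{Q:sel}, and \eqref{Q:disc} hold. If
$z_{t,B,j}=1$, then $w_t=\xi_t\beta_j$ and
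$\eta_t=\xi_t\sum_{k\in B}v_{k,j}A_k$. In terms of the points
\eqref{eq:decode}, Constraint~\eqref{Q:margin} therefore reads
$\theta_k=s_k\beta^\top x_k$, and \eqref{Q:stat} reads
\begin{equation}\label{eq:stat2}
  \sum_is_i^{tr}\alpha_i^{tr}x_i^{tr}+\sum_ks_kN_k\alpha_kx_k
  +2\lambda\beta=0.
\end{equation}
Multiplying \eqref{eq:stat2} by $\beta^\top$ gives
\begin{equation}\label{eq:dot}
  \sum_i\alpha_i^{tr}\theta_i^{tr}+\sum_kN_k\alpha_k\theta_k
  +2\lambda\|\beta\|_2^2=0.
\end{equation}

Consider a feasible point. Subtracting \eqref{eq:dot} from \eqref{Q:gap}
yields
\[
  \sum_i\bigl[\phi(\theta_i^{tr})+\phi^*(\alpha_i^{tr})
  -\alpha_i^{tr}\theta_i^{tr}\bigr]
  +\sum_kN_k(r_k-\alpha_k\theta_k)\leq0.
\]
By \eqref{eq:fenchel} and \eqref{Q:epi}, all summands are nonnegative, so
all of them vanish. Thus, $\alpha_i^{tr}=\sigma(\theta_i^{tr})$ for all
$i$, and $r_k=\alpha_k\theta_k$ and $\alpha_k=\sigma(\theta_k)$ whenever
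$N_k>0$. Now \eqref{eq:stat2} is Condition~\eqref{eq:stat} for the encoded
attack, whose class counts are correct by~\eqref{eq:disc}.
By~\eqref{eq:dot}, the objective value is
$\sum_i[\alpha_i^{tr}\theta_i^{tr}-\phi^*(\alpha_i^{tr})]=\cL(\beta)$.

Conversely, let $\beta$ be attainable and take the attack from
Proposition~\ref{prop:normal}. Put each leader into its short block and
the non-leaders, by decreasing margin, into the long block. They fit
by~(ii). The remaining rows get $N_k=0$ and entries in $\{0,1\}$ that
continue the staircases. Let $u$ and $v$ mark the ones and the fractional
entries. By~(i), each block has at most one fractional entry per
coordinate. By~(iii), we can give each fractional entry its own index $t$,
which defines $\xi_t$ and $z_{t,B,j}$. For unused indices $t$, these
variables are zero. Then \eqref{eq:disc} and \eqref{eq:decode} hold.

Finally, set $\alpha_i^{tr}=\sigma(\theta_i^{tr})$,
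$\theta_k=s_k\beta^\top x_k$, $\alpha_k=\sigma(\theta_k)$, and
$r_k=\alpha_k\theta_k$, and define the other variables by \eqref{Q:bil}
and \eqref{Q:sel}. Then \eqref{Q:margin} holds, and \eqref{Q:stat} follows
from~\eqref{eq:stat}. Constraints \eqref{Q:epi} and \eqref{Q:gap} hold
with equality by \eqref{eq:fenchel} and \eqref{eq:dot}, and
\eqref{Q:bounds} follows from $\|\beta\|_2\leq R$. This proves exactness.

Fixing $\xi_1,\dots,\xi_f$ makes \eqref{Q:bil} linear, which bounds the
branching dimension. There are at most four blocks, and each of $k$, $j$,
and $t$ takes $O(d)$ values, which gives the size of the model.
\end{proof}

\subsection{Eliminating the Discrete Variables}\label{sec:cont}

It is classical that integrality can be traded for quadratic constraints
\citep{raghavachari}. Doing so for each binary variable would cost at
least of the order of $d^2$ products. The staircases allow us to treat the
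variables in $O(d)$ batches instead.

\begin{thm}\label{thm:cont}
There is an exact model with $O(n+d^2+dq)$ continuous variables and
constraints, no integer variables, a concave objective, and an affine
stationarity condition, whose only nonconvexities are at most $9d-1$
equations with one bounded bilinear term each.
\end{thm}

\begin{proof}
Partition the binary variables of \eqref{Q} into the following batches,
and restrict each batch to a list of values.
\begin{itemize}
\item For each row $k$, the digits of $N_k$ take one of $q+1$ values.
\item For each $t$, the vector $(z_{t,B,j})_{B,j}$ is zero or a unit
  vector.
\item For each label and each $j$, the variables $u_{k,j}$ and $v_{k,j}$
  mark the ones and the fractional entries of a vector whose part in the
  long block is a staircase. There are $O(d)$ such patterns.
\end{itemize}
The feasible points constructed in the proof of Theorem~\ref{thm:main}
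respect these lists, so the restricted model is exact. There are at most
$(4d-2)+(d+1)+(2d-2)=7d-3$ batches. For a batch $y$ with the list
$y^1,\dots,y^M$, drop integrality and impose
\[
  y=\sum_{i=1}^M\pi_iy^i,\quad \pi\geq0,\quad \sum_{i=1}^M\pi_i=1,\quad
  \mu=\sum_{i=1}^Mi\,\pi_i,\quad \sum_{i=1}^Mi^2\pi_i=\mu\cdot\mu .
\]
The last equation says that the distribution $\pi$ has variance zero,
i.e., that $\pi$ is a unit vector. Each batch thus costs one product with
$\mu\in[1,M]$, and the total is at most $(7d-3)+(2d+2)=9d-1$.
\end{proof}

\subsection{Global Optimization in Fixed Dimension}\label{sec:alg}

We use the following result of \citet{renegar}. Feasibility of $S$
polynomial inequalities of degree at most $D$ in $k$ real variables, with
integer coefficients of bit length at most $L$, can be decided in time
$(SD)^{O(k)}L^{O(1)}$. Working directly with the features in \eqref{P}
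would give $k$ of order $qd$. The normal form gives $k\leq2d+1$.

\begin{prop}\label{prop:alg}
For rational data and $\varepsilon\in(0,1)$, let
$W:=n+q+d+\lceil1/\lambda\rceil$. A rational attack with clean loss at
least $z^*-\varepsilon$ can be computed in time
$(W+\log(1/\varepsilon))^{O(d)}$ times a polynomial in the encoding length
of the input.
\end{prop}

\begin{proof}
Let $\delta$ be the largest power of two not exceeding
$\varepsilon/(5W^7)$. We have $R\leq W$, and all margins lie in
$[-W^2,W^2]$ if $\|\beta\|_2\leq W$. On this interval, a Taylor polynomial
$T$ of degree $O(W^2+\log(1/\delta))$ approximates $\exp$ within $\delta$.
Then $1+T\geq1/2$, and $T/(1+T)$ and $\log(1+T)$ approximate $\sigma$ and
$\phi$ within $2\delta$. Let $\tilde G$ and $\tilde\cL$ be the resulting
approximations of the left-hand side of \eqref{eq:stat} and of~$\cL$.

Enumerate the $W^{O(d)}$ choices from the lists in the proof of
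Theorem~\ref{thm:cont} that satisfy~\eqref{eq:disc}. For each of them, the
attack \eqref{eq:decode} is affine in $\xi$. The set
\[
  \Omega:=\bigl\{(\xi,\beta):\ \xi\in[0,1]^f,\ \|\beta\|_2\leq W,\
  \|\tilde G(\xi,\beta)\|_2\leq2\delta W^2\bigr\}
\]
contains all pairs $(\xi,\hat\beta(\xi))$. Let $(\xi,\beta)\in\Omega$, and
let $\xi'\in[0,1]^f$ satisfy $\|\xi'-\xi\|_\infty\leq\delta$. The
left-hand side of \eqref{eq:stat} at $(\xi',\beta)$ has norm at most
\[
  4\delta W^2+q\bigl(1+W\sqrt d/4\bigr)\sqrt d\,\delta\leq2\delta W^4 .
\]
Strong convexity gives $\|\beta-\hat\beta(\xi')\|_2\leq\delta W^5$. Since
$\cL$ is $W^2$-Lipschitz, we obtain
\begin{equation}\label{eq:approx}
  |\tilde\cL(\beta)-\cL(\hat\beta(\xi'))|\leq2\delta W^7 .
\end{equation}

After clearing denominators, $\Omega$ is defined by $O(d)$ polynomial
inequalities of degree $(W+\log(1/\delta))^{O(1)}$. The function
$\exp\tilde\cL$ is a polynomial of such a degree, with values in
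$[2^{-n},(2+e^{W^2})^n]$. By bisection with Renegar's algorithm, we find a
rational $\gamma>0$ such that the maximum of $\tilde\cL$ over all sets
$\Omega$ lies in $[\log\gamma,\log\gamma+\delta]$. Bisection on the
coordinates of $\xi$ then gives a rational $\xi'\in[0,1]^f$ within
$\delta$ of the $\xi$-part of a point of some $\Omega$ with
$\tilde\cL\geq\log\gamma$. An optimal attack occurs among the enumerated
ones, so \eqref{eq:approx} gives $z^*\leq\log\gamma+3\delta W^7$ as well
as $\cL(\hat\beta(\xi'))\geq\log\gamma-2\delta W^7$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section, we ask how much of Problem~\eqref{Q} can be saved.
Section~\ref{sec:dim} treats the number of branching variables and
Section~\ref{sec:rows} the number of rows.

\subsection{Branching Dimension}\label{sec:dim}

The following argument exploits that the convex pieces of an exact model
must be trivial in $\beta$. It is similar in spirit to the midpoint lemma
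of \citet{lubin}.

\begin{thm}\label{thm:lower}
If $q\geq2$ and the clean features span $\R^d$, then every exact model has
branching dimension at least $d$.
\end{thm}

\begin{proof}
We first show that the attainable vectors form a set with nonempty
interior. Consider an attack in the relative interior of $X^q$ that
induces $\beta$. Let $\alpha_k=\sigma(s_k\beta^\top x_k)$, and let
$Q\succ0$ be the defender's Hessian. If $x_k$ moves in a direction $v$
with $v_1=0$, then $\hat\beta$ has the derivative
$-s_k\alpha_kQ^{-1}J_kv$, where
\[
  J_kv:=v+(1-\alpha_k)(s_k\beta^\top v)\,x_k .
\]
The first coordinate shows that $J_kv=0$ implies $\beta^\top v=0$ and
hence $v=0$. By \eqref{eq:psi}, the $(d-1)$-dimensional range of $J_k$ is
orthogonal to $\beta-\kappa_ke_1$, where
\[
  \kappa_k:=s_k\psi'(\alpha_k)
  =\beta^\top x_k+s_k\bigl(1+e^{s_k\beta^\top x_k}\bigr).
\]
If $\beta_2\neq0$ and $\kappa_1\neq\kappa_2$, the ranges of $J_1$ and
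$J_2$ are different hyperplanes. Then $\hat\beta$ is a submersion at this
attack, and its image has nonempty interior.

To find such an attack, place all points at the center of $X$. If
$\beta_2=0$, then
$\partial\hat\beta_2/\partial x_{k,2}=-s_k\alpha_k(Q^{-1})_{22}\neq0$. If
$s_1\neq s_2$, we already have $\kappa_1\neq\kappa_2$, and a small move of
$x_1$ ensures $\beta_2\neq0$. If $s_1=s_2$, a small joint move of $x_1$
and $x_2$ ensures $\beta_2\neq0$. A further small move of $x_1$ along
$e_2$ separates their margins, and then $\kappa_1\neq\kappa_2$.

Now suppose that an exact model has branching dimension $m<d$. Fix its
integer variables and the values $\tau\in\R^m$ of the affine functions.
The remaining feasible set is convex, and $\cL(\beta)$ is concave on it by
exactness. Since $\cL$ is strictly convex, $\beta$ is constant on this
set. For fixed integer variables, $\beta$ is therefore a function
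of~$\tau$. This function is definable in the real exponential field, which
is o-minimal \citep{wilkie}. In an o-minimal structure, neither definable
maps nor closures increase the dimension of a definable set
\citep[Chapter~4]{dries}. The image of the function is thus nowhere dense
in $\R^d$. The integer variables take countably many values, so Baire's
theorem contradicts the first part of the proof.
\end{proof}

Under these assumptions, the branching dimension of \eqref{Q} is optimal
if all poisoning points have the same label, and it is at most one too
large otherwise. The number of bilinear terms is optimal up to the factor
$2+2/d$ in Theorem~\ref{thm:main} and up to the factor $9$ in
Theorem~\ref{thm:cont}. Theorem~\ref{thm:lower} says nothing about models
that preserve only the optimal value.

\subsection{Number of Rows}\label{sec:rows}

A simpler way to arrive at $2(d+1)$ products would be to place all points
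of one label at a single location in the model of \citet{cps}. We show
that this can lose every optimal attack, even for $q_0=q_1$, and that at
most two of our $2d-1$ rows per label can be dispensable in general. We
need an auxiliary lemma.

\begin{lem}\label{lem:rigid}
Let $b\in\R^d$ satisfy $b_j<0$ for $j\geq2$ and $\sum_{j\geq2}|b_j|\leq1$.
Let $x_1^*,\dots,x_q^*\in X$ be such that $(x^*_{1,j},\dots,x^*_{q,j})$
has the form $(0,\dots,0,\xi,1,\dots,1)$ for each $j\geq2$. If
$x_1,\dots,x_q\in X$ satisfy
\[
  \sum_k\sigma(b^\top x_k)\,x_k=\sum_k\sigma(b^\top x_k^*)\,x_k^*,
\]
then the numbers $b^\top x_k$ are a permutation of the numbers
$b^\top x_k^*$.
\end{lem}

\begin{proof}
The numbers $\alpha_k^*:=\sigma(b^\top x_k^*)$ are nonincreasing. Order
the points $x_k$ so that the same holds for
$\alpha_k:=\sigma(b^\top x_k)$. Let
$\Delta_k:=\sum_{i\leq k}(\alpha_ix_i-\alpha_i^*x_i^*)$ and
$t_k:=\Delta_{k,1}$, so that $\Delta_0=\Delta_q=0$. If $x^*_{k,j}=0$, then
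$x^*_{i,j}=0$ for $i\leq k$, and $\Delta_{k,j}\geq0$. Otherwise,
$x^*_{i,j}=1$ for $i>k$, and
$\Delta_{k,j}=\sum_{i>k}(\alpha_i^*-\alpha_ix_{i,j})\geq t_k$. Hence,
\[
  b^\top\Delta_k\leq\tau_kt_k,\qquad
  \tau_k:=b_1+\sum_{j\geq2:\ x^*_{k,j}>0}b_j\leq b_1 .
\]

Let $\rho_k:=\int_0^1\psi'(\alpha_k^*+s(\alpha_k-\alpha_k^*))\,ds$. These
numbers are nonincreasing, and $\rho_k=\rho_{k+1}$ implies both
$\alpha_k=\alpha_{k+1}$ and $\alpha_k^*=\alpha_{k+1}^*$. Since
$b^\top x\geq b_1-1$ on $X$, Equation~\eqref{eq:psi} gives $\rho_k>b_1$.
It also gives $b^\top(\Delta_k-\Delta_{k-1})=\rho_k(t_k-t_{k-1})$. The
numbers $D_k:=b^\top\Delta_k-\rho_kt_k$ therefore satisfy $D_1=D_q=0$ and
\[
  D_{k+1}=b^\top\Delta_k-\rho_{k+1}t_k=D_k+(\rho_k-\rho_{k+1})t_k .
\]
Write $\rho_{k+1}=\gamma_k\rho_k+(1-\gamma_k)\tau_k$ with
$\gamma_k\in(0,1]$. Then
\[
  D_{k+1}=\gamma_kD_k+(1-\gamma_k)(b^\top\Delta_k-\tau_kt_k)
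  \leq\gamma_kD_k .
\]
Thus, all $D_k$ are nonpositive, and a negative one would force $D_q<0$.
So all of them vanish, and $t_k=0$ whenever $\rho_k>\rho_{k+1}$. On a
maximal run of indices with equal $\rho_k$, the differences
$\alpha_k-\alpha_k^*$ are then constant and sum to zero. Hence,
$\alpha_k=\alpha_k^*$ for all $k$.
\end{proof}

\begin{prop}\label{prop:rows}
Let $d\geq3$, $q_0\geq2d-3$, and $q_1\geq0$. There are clean data and a
$\lambda>0$ for which every optimal attack contains at least $2d-3$
distinct points with label~$0$.
\end{prop}

\begin{proof}
We construct data for which a prescribed vector $\beta^*$ is the only
optimal classifier, and we then apply Lemma~\ref{lem:rigid}.

\emph{Step 1: Weighted data.}
In $\R^{d-1}$, let $p_1:=e_1$ and $p_i:=e_1+e_i/39$ for $i=2,\dots,d-1$,
and let $\bar p$ be the mean of these vectors. Put
\[
  \beta^*:=-(39\bar p,\,12)
  =-\bigl(39,\tfrac1{d-1},\dots,\tfrac1{d-1},12\bigr).
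\]
Define points $a_i\in X$ and numbers $\gamma_i,\nu_i$ by
\[
\begin{array}{c|ccc}
  & a_i & \gamma_i & \nu_i\\ \hline
  i<d & (p_i,\,1) & 1/(d-1) & 0\\
  i=d & (\bar p,\,1/6) & 72 & 72\\
  i=d+1 & (\bar p,\,0) & 1 & -33
\end{array}
\]
and let $m_i:=\sigma(\beta^{*\top}a_i)<e^{-39}$. Give $a_i$ the weight
$\gamma_i/m_i+\nu_i$ with label~$0$ and the weight
$\gamma_i/(1-m_i)-\nu_i$ with label~$1$. All weights are positive. At
$\beta^*$, the weighted loss $\cL_\infty$ has the gradient
$\sum_i\nu_ia_i$ and the Hessian $\sum_i\gamma_ia_ia_i^\top$. With
$c_\infty(\beta):=\partial_d\cL_\infty(\beta)+\beta_d$, we get
\begin{equation}\label{eq:first}
  \nabla\cL_\infty(\beta^*)=-\beta^*,\qquad
  \nabla c_\infty(\beta^*)=(13\bar p,\,4)=-\beta^*/3 .
\end{equation}
We claim that
\begin{equation}\label{eq:second}
  \delta^\top\nabla^2(\cL_\infty-3c_\infty)(\beta^*)\,\delta<0
  \quad\text{for all }\delta\neq0\text{ with }\beta^{*\top}\delta=0 .
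\end{equation}
Since $\sigma''=(1-2\sigma)\sigma'$, this quadratic form equals
\[
  \sum_i\gamma_i\bigl(1-3(1-2m_i)a_{i,d}\bigr)(a_i^\top\delta)^2 .
\]
Write $a_{d+1}^\top\delta=24t$. Then $\delta_d=-78t$ and
$a_d^\top\delta=11t$, and the mean of $a_i^\top\delta$ over $i<d$ is
$-54t$. The mean $S$ of their squares thus satisfies $S\geq2916t^2$, and
the form is at most
\[
  576t^2+37\cdot121t^2-1.9S\leq-S/10 .
\]
If $S=0$, then $t=0$, and $\delta$ is orthogonal to the basis
$a_1,\dots,a_d$. This proves~\eqref{eq:second}.

\emph{Step 2: Integer multiplicities.}
An observation $(x,y)$ contributes
\[
  \Xi(x,y):=\bigl((\sigma(\beta^{*\top}x)-y)\,x,\
  \sigma'(\beta^{*\top}x)\,x_d\,x\bigr)\in\R^{2d}
\]
to the pair $(\nabla\cL(\beta^*),\nabla^2\cL(\beta^*)e_d)$. The
derivatives $\partial\Xi/\partial x_j$, $j\geq2$, taken over both labels
and the relative interior of $X$, span $\R^{2d}$. Indeed, if $(v,w)$ is
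orthogonal to all of them, then $(v,w)^\top\Xi(\cdot,y)$ is constant on
$X$ for each $y$. Subtracting the two functions shows that $v=v_1e_1$.
Restricting to $x_d=0$, where $\beta^{*\top}x$ is not constant, shows that
$v_1=0$ and that the constants are zero. Then $w=0$ as well.

Choose finitely many observations in the relative interior of $X$ whose
derivatives span $\R^{2d}$, call them \emph{movable}, and add them with a
small positive weight. The vectors $\Xi(a_i,y)$ with $i\leq d$ and
$y\in\{0,1\}$ form a basis of $\R^{2d}$. A small change of their weights
therefore restores \eqref{eq:first}, while \eqref{eq:second} and the
positivity of the weights persist. We keep the names $\cL_\infty$ and
$c_\infty$ for the modified data.

Next, we define a reference attack. Start at $e_1$ and raise the
coordinates $2,\dots,d-1$ one after the other, each in two steps of size
$1/2$. This gives $2d-3$ points with distinct margins under $\beta^*$.
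Repeat the last one to obtain $q_0$ points $x_k^*$ with label~$0$, and
place all points with label~$1$ at the all-ones vector $\one$. Let
\[
  H^*:=\sum_{k=1}^{q_0}\sigma(\beta^{*\top}x_k^*)\,x_k^*,\qquad
  \Pi(\beta):=q_1\phi(-\beta^\top\one).
\]

For a large integer $K$, let $\lambda:=K/2$, and replace each weight
$\omega$ by $\lceil K\omega\rceil$ copies of the observation. Let $\cL_K$
be the clean loss, and let
$c_K(\beta):=\partial_d(\cL_K+\Pi)(\beta)+K\beta_d$. We want
\begin{equation}\label{eq:exactK}
  \nabla\cL_K(\beta^*)+K\beta^*+\nabla\Pi(\beta^*)+H^*=0,\qquad
  \nabla\cL_K(\beta^*)=3\nabla c_K(\beta^*).
\end{equation}
These equations prescribe the sum of $\Xi/K$ over the clean data.
By~\eqref{eq:first}, this sum is within $O(1/K)$ of its prescribed value.
As a function of the movable points, it converges in $C^1$ to a map with
surjective derivative. By the implicit function theorem, we can thus
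achieve \eqref{eq:exactK} by shifting the movable points by $O(1/K)$. Then
$\cL_K/K\to\cL_\infty$ and $c_K/K\to c_\infty$ in $C^2$ on compact sets.

\emph{Step 3: Optimal attacks.}
By \eqref{eq:exactK}, the reference attack induces $\beta^*$, and
$c_K(\beta^*)=-H_d^*=0$. For any other attack, the defender's gradient at
$\beta^*$ has norm at most $2q\sqrt d$. Every attainable $\beta$ therefore
satisfies $\|\beta-\beta^*\|_2\leq2q\sqrt d/K$, and all its entries are
negative if $K$ is large. The last row of \eqref{eq:stat} gives
\begin{equation}\label{eq:cK}
  -c_K(\beta)=\sum_{k:\,s_k=1}\sigma(\beta^\top x_k)x_{k,d}
  +\sum_{k:\,s_k=-1}\bigl[\sigma(-\beta^\top\one)
  -\sigma(-\beta^\top x_k)x_{k,d}\bigr].
\end{equation}
All summands are nonnegative, so $c_K(\beta)\leq0$.

Suppose that, for infinitely many $K$, some attainable
$\beta^K\neq\beta^*$ satisfies $\cL_K(\beta^K)\geq\cL_K(\beta^*)$. Let
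$\delta$ be a limit point of $(\beta^K-\beta^*)/\|\beta^K-\beta^*\|_2$.
Then $\nabla\cL_\infty(\beta^*)^\top\delta\geq0$ and
$\nabla c_\infty(\beta^*)^\top\delta\leq0$, so $\beta^{*\top}\delta=0$
by~\eqref{eq:first}. The function $\cL_K-3c_K$ is stationary at $\beta^*$
and at least as large at $\beta^K$ as at $\beta^*$. Taylor's theorem gives
$\delta^\top\nabla^2(\cL_\infty-3c_\infty)(\beta^*)\delta\geq0$, which
contradicts~\eqref{eq:second}.

For large $K$, every optimal attack thus induces $\beta^*$.
By~\eqref{eq:cK}, its points with label~$1$ equal $\one$, and its points
with label~$0$ satisfy $x_{k,d}=0$. By \eqref{eq:stat} and
\eqref{eq:exactK}, the latter also satisfy
$\sum_k\sigma(\beta^{*\top}x_k)x_k=H^*$. Lemma~\ref{lem:rigid}, applied to
the first $d-1$ coordinates, shows that they have $2d-3$ distinct margins.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For poisoning logistic regression with prescribed class counts, $O(d)$
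bilinear terms suffice for an exact reformulation, whatever the budget.
For $q\geq2$ and clean features of full rank, this order is optimal, and
the least branching dimension of an exact model is $d$ or $d+1$. Since our
models describe all attainable classifiers, their constraints can also be
combined with other objectives that depend only on $\beta$, such as a
validation loss.

We have not carried out numerical experiments. The reduction in bilinear
terms is paid for with discrete choices, and it remains to be tested for
which instances a solver benefits from this exchange. It is also open
whether $d$ branching variables suffice for an explicit model with both
labels, and whether one product per branching variable is enough.

\section*{Use of AI}

This manuscript, including its proofs, was produced by an AI system. The
proofs have not been machine-checked.

\end{document}
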